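\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\smin}{s_{\min}}

\begin{document}

\title{Consistency and inconsistency of the direct integral estimator for partially observed systems of ordinary differential equations on long time intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct integral estimator fits differential equations that are linear in the parameters by matching smoothed data with the integrated equations. Vuja\v{c}i\'c and Dattner studied its consistency for partially observed systems on a fixed time interval. We show how far consistency extends when the length $T_n$ of the interval grows with the sample size $n$. We use a bounded spline sieve and consider smooth systems with a bounded trajectory and no linear conservation law, under identifiability and non-degeneracy conditions on windows of fixed length. If every nonzero linear combination of the right-hand sides depends on an unmeasured state, then uniform consistency of the smoother implies joint consistency for the parameter and the initial value, whatever $T_n$ is. Otherwise this implication is false. If a combination free of unmeasured states exists at every parameter value, there is a sharp threshold: for equidistant observations with Gaussian errors of known variance, some regular smoother makes the parameter estimator consistent if and only if $T_n=o(\sqrt n)$. Consequently, discarding data can restore consistency. For a Lotka--Volterra cycle with $\sqrt n\ll T_n\ll n/\log n$ and a regular smoother, the estimator based on both species converges to zero, whereas the estimator based on the prey alone is consistent.
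\end{abstract}

\section{Introduction}\label{sec:intro}

Oscillating processes are often recorded over many cycles and modelled by a system of ordinary differential equations (ODEs). We consider systems linear in the parameters,
\begin{equation}\label{eq:ode}
x'(t)=F(x(t);\theta)=g(x(t))\theta,\qquad x(0)=\xi,
\end{equation}
with $g:\R^d\to\R^{d\times p}$ known and $(\theta,\xi)$ unknown. Write $x=(m,u^*)$, where $m$ collects the $r\ge1$ measured components and $u^*$ the remaining $d-r\geq0$. The data are
\begin{equation}\label{eq:obs}
Y_i=m(t_i)+\varepsilon_i,\qquad t_i=iT/n,\quad i=1,\dots,n.
\end{equation}

Fitting the integrated form of \eqref{eq:ode} by least squares goes back to \cite{HJB}. For $r=d$, consistency and the $\sqrt n$ rate of the resulting direct integral estimator were obtained in \cite{DK}. The version for $r<d$ is due to \cite{D}. It starts from a smoother $\hat m_n$ of the data and the criterion
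\begin{equation}\label{eq:crit}
M_n(u,\eta,\zeta)=\int_0^T\Big\|(\hat m_n(t),u(t))-\zeta-\int_0^tF(\hat m_n(s),u(s);\eta)\dif s\Big\|^2\dif t .
\end{equation}
Given a sieve $\Ucal_n$ of candidates for $u^*$, the estimator is any
\begin{equation}\label{eq:est}
(\hat u_n,\hat\theta_n,\hat\xi_n)\in\operatorname{argmin}\{M_n(u,\eta,\zeta):u\in\Ucal_n,\ \eta\in\Theta,\ \zeta\in\R^d\}.
\end{equation}
For $\Theta=\R^p$ the minimum over $(\eta,\zeta)$ has a closed form, and \eqref{eq:est} is the estimator of \cite{D,VD}. We also allow $\Theta$ to be a compact set containing $0$ and $\theta$.

The theorem of Vuja\v{c}i\'c and Dattner \cite{VD} states that, under identifiability and compactness assumptions,
\begin{equation}\label{eq:impl}
\|\hat m_n-m\|_\infty\toP0\quad\Longrightarrow\quad(\hat\theta_n,\hat\xi_n)\toP(\theta,\xi).
\end{equation}
There $T$ is fixed. It is also fixed in the $\sqrt n$ theory of \cite{CB} for partially observed linear systems and in the analysis of weak-form estimators in \cite{MB}. The premise of \eqref{eq:impl}, however, can be met for any $T=T_n=o(n/\log n)$. We ask how far the conclusion follows it.

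The obvious danger is that the inner integral in \eqref{eq:crit} accumulates the error of the smoother. This danger is familiar in system identification, where it is avoided by integrating over moving windows \cite{SZ}. We know of no earlier result that locates the horizon at which \eqref{eq:est} breaks down. It turns out that the unmeasured components can prevent the breakdown. The function $u$ is optimised, so it acts as a control that can cancel the accumulated error. It has no effect on the combinations of equations given by the linear space
\[
\Ccal(\eta)=\{c\in\R^d:\ (m,u)\mapsto c^\top F(m,u;\eta)\text{ does not depend on }u\}.
\]
We call a nonzero $c\in\Ccal(\eta)$ a \emph{closed equation} at $\eta$. For a fully observed system $\Ccal(\eta)=\R^d$.

Under the smoothness, boundedness, identifiability and non-degeneracy conditions of Assumption~\ref{ass}, and for a bounded spline sieve, we prove two results. First, \eqref{eq:impl} holds for arbitrary horizons if and only if there is no closed equation at $\theta$. Second, if there is a closed equation at every $\eta$ and the errors are Gaussian with known variance, then $T_n=o(\sqrt n)$ is necessary and sufficient for the existence of a regular smoother that makes $\hat\theta_n$ consistent. Regular smoothers, defined below, may be nonlinear.

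The proofs borrow several ideas. Optimal control is used for ODE estimation in \cite{CB}, where a control is added to the equations; here it is already present in the estimator. Our treatment of $\hat\xi_n$ is a splicing argument of the kind used for turnpike theorems \cite{CHL}. The lower bound uses the smoothed analysis of a least singular value \cite{SST}. The matching upper bound removes a quadratic bias, as is customary for integral functionals \cite{HM}.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the supremum and $L^2$ norms on the time interval in question. The least singular value of a matrix is $\smin$. Smoothers are bounded measurable functions of time, and their suprema are assumed to be measurable in the data. When $r=d$, the variable $u$ and all constraints on it are absent.

Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. Three auxiliary lemmas are collected in the Appendix.

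\section{Results}\label{sec:results}

Fix a length $\ell>0$ and a compact convex set $B\subset\R^{d-r}$. Let $\Omega$ be the closure of $\{x(t):t\ge0\}$. An \emph{arc} is a solution $z=(z_m,z_u):[0,\ell]\to\Omega$ of $z'=F(z;\theta)$.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[a)] (Smoothness and boundedness) The map $g$ is $C^3$. The solution $x$ exists and is bounded on $[0,\infty)$, and the closure of the range of $u^*$ lies in the interior of $B$.
\item[b)] (No linear conservation law) If $c^\top F(\cdot;\theta)\equiv0$, then $c=0$.
\item[c)] (Excitation) If a linear combination of first partial derivatives of the entries of $g$ vanishes along an arc, then it vanishes on $\R^d$.
\item[d)] (Identifiability) If $z$ is an arc, $\eta\in\Theta$, $w:[0,\ell]\to B$, and $(z_m,w)$ solves the ODE with parameter $\eta$, then $\eta=\theta$ and $w=z_u$.
\item[e)] (Rank; required only if $\Theta=\R^p$) For every arc $z$ and every $\eta\ne0$ there is a $t\in[0,\ell]$ such that $0$ is not in the convex hull of $\{F(z_m(t),w;\eta):w\in B\}$.
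\end{itemize}
\end{assumption}

Condition d) is the identifiability assumption of \cite{VD}, imposed at the true parameter on each window. Condition e) guarantees that the matrix inverses in the closed form of the estimator exist, which is also assumed in \cite{VD}. Conditions b) and c) and the differentiability of $g$ are additional. For quadratic $g$, condition c) holds as soon as no arc lies in a hyperplane.

Let $N$ be the cubic B-spline with knots $-2,\dots,2$. We use the sieve
\begin{equation}\label{eq:sieve}
\Ucal_n=\Big\{t\mapsto\sum_{i\in\mathbb Z}w_iN(t/h_n-i):\ w_i\in B\Big\},\qquad h_n\to0 .
\end{equation}
Its elements take values in $B$. We always assume $T_n\ge\ell$, and we impose no relation between $h_n$ and $T_n$. A minimiser \eqref{eq:est} exists whenever $\|\hat m_n-m\|_\infty$ is small enough (Lemma~\ref{lem:window}), and our statements hold for every choice of minimiser.

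\begin{thrm}\label{th:dichotomy}
Let Assumption~\ref{ass} hold and let the sieve be \eqref{eq:sieve}.
\begin{itemize}
\item[(i)] If $\Ccal(\theta)=\{0\}$, then \eqref{eq:impl} holds for every sequence $T_n$ and every $h_n\to0$.
\item[(ii)] If $\Ccal(\theta)\neq\{0\}$, then there are $T_n\to\infty$, $h_n\to0$ and non-random $C^1$ functions $\hat m_n$ such that $\|\hat m_n-m\|_\infty\to0$ and $\|\hat\xi_n\|\to\infty$.
\end{itemize}
\end{thrm}

Part (ii) uses an unfavourable smoother. We next ask what a favourable one can achieve. Some restriction is needed, to exclude for instance $\hat m_n=m$. Write $Y+f$ for the data $(Y_i+f(t_i))_i$. In analogy with regular estimators \cite[Chapter~8]{vdV}, we call $\hat m_n=S_n(Y)$ \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[\textbf{R1}] $\|S_n(Y)-m\|_\infty\toP0$.
\item[\textbf{R2}] For all non-random $f_n:[0,T_n]\to\R^r$ with bounded sup norms and bounded Lipschitz constants,
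\[
\big\|\sqrt n\{S_n(Y+n^{-1/2}f_n)-S_n(Y)\}-f_n\big\|_\infty\toP0 .
\]
\end{itemize}
For a linear smoother, R2 says only that the bias tends to zero uniformly over a Lipschitz ball. With Gaussian errors, regular linear smoothers exist whenever $T_n=o(n/\log n)$; see Lemma~\ref{lem:linear}.

We measure the strength of the closed equations at $\eta$ by
\[
\Lambda(\eta)=\max\{\|\nabla_z\,c^\top F(z;\eta)\|:\ c\in\Ccal(\eta),\ \|c\|\le1,\ z\in\Omega\}.
\]

\begin{thrm}\label{th:threshold}
Let Assumption~\ref{ass} hold, let the sieve be \eqref{eq:sieve}, and let the errors in \eqref{eq:obs} be independent $N(0,\sigma^2I_r)$ with $\sigma>0$. Suppose that $\Ccal(\eta)\ne\{0\}$ for every $\eta\in\R^p$.
\begin{itemize}
\item[(i)] If $\limsup T_n/\sqrt n>0$, then $\hat\theta_n$ is inconsistent for every regular smoother. If $T_n/\sqrt n\to\infty$, then for every regular smoother
\[
\Lambda(\hat\theta_n)=O_P(\sqrt n/T_n),
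\]
although $\Lambda$ is bounded away from zero near $\theta$.
\item[(ii)] If $T_n=o(\sqrt n)$, then there is a regular smoother for which $\hat\theta_n\toP\theta$. Apart from the data and the design, it uses only $g$, $\sigma$ and $\ell$.
\end{itemize}
\end{thrm}

The proof of (i) uses only that $\hat u_n$ takes values in $B$ and that $(\hat\theta_n,\hat\xi_n)$ minimises $M_n(\hat u_n,\cdot,\cdot)$. So the lower bound holds for every $B$-valued sieve, and even for the oracle choice $\hat u_n=u^*$.

\begin{rmrk}
The relation $c\in\Ccal(\eta)$ consists of finitely many equations bilinear in $(c,\eta)$. Hence $\{\eta:\Ccal(\eta)\ne\{0\}\}$ is an algebraic set, and it is either $\R^p$ or a null set. The first case is that of Theorem~\ref{th:threshold}. It includes fully observed systems and linear systems, since for the latter $\partial_uF$ is a constant $d\times(d-r)$ matrix. In the second case the hypothesis $\Ccal(\theta)=\{0\}$ of Theorem~\ref{th:dichotomy}(i) holds for almost every $\theta$. At the exceptional $\theta$, Theorem~\ref{th:dichotomy}(ii) disproves \eqref{eq:impl}, but we do not determine the behaviour of $\hat\theta_n$ alone.
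\end{rmrk}

Both cases occur in the Lotka--Volterra system
\begin{equation}\label{eq:LV}
x_1'=\theta_1x_1-\theta_2x_1x_2,\qquad x_2'=\theta_2x_1x_2-\theta_3x_2 .
\end{equation}
Here the unit of the predator $x_2$ is chosen so that the two interaction coefficients agree.

\begin{crllr}\label{cor:LV}
In \eqref{eq:LV}, let $\theta$ and $\xi$ have positive entries, and let $\xi$ not be the equilibrium. Let $T_n/\sqrt n\to\infty$ and $T_n=o(n/\log n)$. Take $\Theta=\R^3$, errors as in Theorem~\ref{th:threshold} and any regular smoother. In (ii) and (iii), use the sieve \eqref{eq:sieve} with an interval $B$ as in Assumption~\ref{ass}~a).
\begin{itemize}
\item[(i)] If $x_1$ and $x_2$ are both measured, then $\hat\theta_n\toP0$.
\item[(ii)] If only $x_1$ is measured and $B\subset(0,\infty)$, then $(\hat\theta_n,\hat\xi_n)\toP(\theta,\xi)$.
\item[(iii)] If only $x_1$ is measured and the system is written in the coordinates $(x_1,\log x_2)$, then the second component of $\hat\theta_n$ tends to $0$ in probability.
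\end{itemize}
\end{crllr}

One passes from (i) to (ii) by deleting the predator counts. Cases (ii) and (iii) have the same data and the same statistical model. They differ only in the coordinate used for a quantity that is never observed.

\section{Proofs}\label{sec:proofs}

Assumption~\ref{ass} is in force. After rescaling time and $g$ we may take $\ell=1$. A \emph{window} is an interval $[k,k+1]$ with integer $k\ge0$. Constants $C$, and those implicit in $O(\cdot)$, do not depend on $n$, $T$, $h$ or the window. We often drop the index $n$.

Given $(\hat m,u,\eta)$, a \emph{fitted curve} is any primitive $y$ of $F(\hat m,u;\eta)$. Its \emph{cost} on an interval $I$ is $\int_I\|(\hat m,u)-y\|^2$. Thus $M_n(u,\eta,\zeta)$ is the cost on $[0,T]$ of the fitted curve with $y(0)=\zeta$. We write $\hat y$ for the fitted curve of the minimiser.

Let $\mathsf P$ be the orthogonal projection onto $\Ccal(\theta)^\perp$ and let $J(t)=\partial_uF(x(t);\theta)$. Then $\mathsf PJ=J$, and $(I_d-\mathsf P)F(m,u;\theta)$ does not depend on $u$. Put
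\[
\Delta_n=\sup_{t\le T_n}\Big\|(I_d-\mathsf P)\int_0^t\{F(\hat m_n,u^*;\theta)-F(x;\theta)\}\dif s\Big\| .
\]
In the span of the constants and the entries of $g$, consider the subspace of functions that do not depend on $u$. Let $1,\mu_1,\dots,\mu_q$ be a basis of it, regarded as functions on $\R^r$. Set $\mu=(\mu_1,\dots,\mu_q)^\top$ and $D=(\nabla\mu_1,\dots,\nabla\mu_q)$. Then
\begin{equation}\label{eq:closed}
c\in\Ccal(\eta)\quad\Longrightarrow\quad c^\top F(m,u;\eta)=\lambda_0+\lambda^\top\mu(m)\quad\text{for some }\lambda_0\in\R,\ \lambda\in\R^q .
\end{equation}
Note also that
\begin{equation}\label{eq:nonconst}
c^\top F(\cdot;\theta)\text{ is not constant if }c\ne0 .
\end{equation}
Indeed, the constant would be zero because $c^\top x$ is bounded, and this is excluded by b). Finally, let $\psi(t)=\sin^2(\pi t)$. By Lemma~\ref{lem:gram} there is a $\kappa>0$ such that, for all integers $k\ge0$,
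\begin{equation}\label{eq:gram}
W_k:=\int_k^{k+1}\psi JJ^\top\dif t\succeq\kappa\mathsf P,\qquad \int_k^{k+1}\psi D(m)^\top D(m)\dif t\succeq\kappa I_q .
\end{equation}

We begin by showing that a single window of small cost determines the parameter.

\begin{lmm}\label{lem:window}
Let $y$ be a fitted curve for $(\hat m,u,\eta)$ on a window $I$, where $u:I\to B$ is continuous and $\eta\in\Theta$. The following hold with $\gamma_0$ and $\gamma(\epsilon)$ independent of $I,\hat m,u,\eta,y$.
\begin{itemize}
\item[(i)] If $\Theta=\R^p$, there is a $\gamma_0>0$ such that $\sup_I\|\hat m-m\|\le\gamma_0$ implies $\|y\|_{2}\ge\gamma_0\|\eta\|$.
\item[(ii)] For every $\epsilon>0$ there is a $\gamma(\epsilon)\in(0,\epsilon^2]$ such that, if $\sup_I\|\hat m-m\|$ and the cost on $I$ are at most $\gamma(\epsilon)$, then $\|\eta-\theta\|+\sup_I\|y-x\|\le\epsilon$.
\end{itemize}
Moreover, a minimiser \eqref{eq:est} exists if $\Theta$ is compact or $\|\hat m-m\|_\infty\le\gamma_0$.
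\end{lmm}

\begin{proof}
In both parts, suppose that there are counterexamples, indexed by $i$, with $1/i$ in place of $\gamma_0$ or $\gamma(\epsilon)$. Shift their windows to $[0,1]$. The set of arcs is compact in the sup norm. So along a subsequence the shifted copies of $x$ converge uniformly to an arc $z$, and $\hat m_i\to z_m$ uniformly.

(i) By homogeneity in $(y,\eta)$ we may assume $\|\eta_i\|=1$, $\eta_i\to\eta$ and $\|y_i\|_2\to0$. The $y_i$ are uniformly Lipschitz, so $y_i\to0$ uniformly. By e) and the separation theorem, there are $t_0$ and $c$ with $c^\top F(z_m(t_0),w;\eta)\ge2$ for all $w\in B$. For large $i$ we then have $c^\top y_i'\ge1$ almost everywhere on a fixed interval, a contradiction.

(ii) The $y_i$ are bounded in $L^2$. Hence the $\eta_i$ are bounded, by (i) or by compactness of $\Theta$, and the $y_i$ are uniformly Lipschitz. Along a subsequence, $\eta_i\to\eta\in\Theta$ and $y_i\to y$ uniformly. The costs tend to zero, so $(\hat m_i,u_i)\to y$ in $L^2$. Therefore $y=(z_m,w)$ with $w$ taking values in $B$. Passing to the limit in the definition of a fitted curve gives $y(t)=y(0)+\int_0^tF(y;\eta)\dif s$. By d), $\eta=\theta$ and $y=z$, a contradiction.

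Finally, $M_n$ is a continuous function of $(\eta,\zeta)$ and of finitely many spline coefficients in $B$. On a sublevel set $\eta$ is bounded, by (i) or by compactness of $\Theta$, and hence so is $\zeta$. The minimum is therefore attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}]
If $\Ccal(\theta)=\{0\}$, then $\Delta_n=0$. Lemmas~\ref{lem:theta} and~\ref{lem:xi} below give (i) for all non-random sequences $\hat m_n$ and all minimisers. The statement in probability follows by passing to subsequences along which $\|\hat m_n-m\|_\infty\to0$ almost surely. Part (ii) is Lemma~\ref{lem:counter}.
\end{proof}

The key step is the next lemma. It uses $u$ as a feedback control, running backwards in time. Its constants do not depend on the length of the interval.

\begin{lmm}\label{lem:steer}
There are $\epsilon_0,C>0$ with the following property. Let $k\ge1$ be an integer, $\hat m:[0,k]\to\R^r$, $\eta\in\R^p$ and $e\in\Ccal(\theta)^\perp$. Suppose that $\|e\|\le\epsilon_0$ and
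\[
\alpha:=\|\hat m-m\|_\infty+\|\eta-\theta\|+h\le\epsilon_0 .
\]
Then there is a spline $u$ of the form \eqref{eq:sieve}, with mesh $h$, such that the function
\[
E(t)=e-\mathsf P\int_t^k\{F(\hat m,u;\eta)-F(x;\theta)\}\dif s
\]
satisfies $\|u(t)-u^*(t)\|+\|E(t)\|\le C(\alpha+2^{t-k}\|e\|)$ for $0\le t\le k$.
\end{lmm}

\begin{proof}
For $f$ defined on $[0,\infty)$, let $Qf(t)=\sum_if(\max\{ih,0\})N(t/h-i)$. The translates of $N$ are nonnegative and sum to one, so $\|Qf-f\|_\infty\le2h\operatorname{Lip}(f)$. The matrix functions
\[
v_j=(\psi-2\pi h)_+\,J^\top\,1_{[j,j+1]},\qquad j=0,\dots,k-1,
\]
are uniformly Lipschitz and vanish outside $(j+2h,j+1-2h)$. Hence $Qv_j$ vanishes outside $[j,j+1]$ and equals $\psi J^\top+O(h)$ on it. We take
\[
u=Q\Big(u^*+\sum_{j=0}^{k-1}v_ja_j\Big)
\]
and choose $a_{k-1},\dots,a_0\in\Ccal(\theta)^\perp$ in this order. The vector $E(j+1)\in\Ccal(\theta)^\perp$ depends only on the $a_i$ with $i>j$. By \eqref{eq:gram} we can define $a_j$ by $W_ja_j=E(j+1)$, and then $\|a_j\|\le\|E(j+1)\|/\kappa$.

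Suppose $\alpha\leq1$ and $\|E(j+1)\|\le1$. On $[j,j+1]$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
u-u^*=\psi J^\top a_j+O(h),\qquad F(\hat m,u;\eta)-F(x;\theta)=\psi JJ^\top a_j+O(\alpha+\|a_j\|^2).
\end{equation}
On integrating over the window, the linear term cancels $E(j+1)$. Thus, for some $C_1\ge1$,
\[
\|E(j)\|\le C_1\big(\alpha+\|E(j+1)\|^2\big).
\]
Choose $\epsilon_0$ with $(2C_1+1)\epsilon_0\le1/(2C_1)$. Downward induction from $E(k)=e$ yields
\[
\|E(j)\|\le2C_1\alpha+2^{j-k}\|e\|\le1/(2C_1),\qquad j=k,\dots,0 .
\]
Together with \eqref{eq:taylor} this gives the asserted bound. The coefficients of $u$ are within $C\epsilon_0$ of values of $u^*$. By a) they lie in $B$ if $\epsilon_0$ is small enough.
\end{proof}

\begin{lmm}\label{lem:theta}
Let $\hat m_n$ be non-random, with $\|\hat m_n-m\|_\infty\to0$ and $\Delta_n\to0$. Then the smallest cost of $\hat y$ on a window in $[0,T_n]$ tends to zero, and $\hat\theta_n\to\theta$.
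\end{lmm}

\begin{proof}
Extend $\hat m$ by $m$ beyond $T$, and apply Lemma~\ref{lem:steer} with $k=\lceil T\rceil$, $\eta=\theta$ and $e=0$. The fitted curve with $y(0)=\xi+E(0)$ satisfies
\[
y(t)-x(t)=E(t)+(I_d-\mathsf P)\int_0^t\{F(\hat m,u;\theta)-F(x;\theta)\}\dif s .
\]
The last term does not depend on $u$, so its norm is at most $\Delta_n$. Hence $\min M_n\le T(C\alpha+\Delta_n)^2$, where $\alpha\to0$. There are $\lfloor T\rfloor\ge T/2$ windows in $[0,T]$, and on one of them the cost of $\hat y$ is at most $2(C\alpha+\Delta_n)^2$. Lemma~\ref{lem:window}(ii) completes the proof.
\end{proof}

The total cost may still diverge, so this argument says nothing about the first window. For the initial value we use optimality once more.

\begin{lmm}\label{lem:xi}
If $\Ccal(\theta)=\{0\}$ and $\hat m_n$ is non-random with $\|\hat m_n-m\|_\infty\to0$, then $\hat\xi_n\to\xi$.
\end{lmm}

\begin{proof}
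By Lemma~\ref{lem:theta}, $\alpha=\|\hat m-m\|_\infty+\|\hat\theta-\theta\|+h\to0$. Fix $\epsilon\in(0,\epsilon_0)$ and let $\gamma=\gamma(\epsilon)$. For large $n$ there is a first window $[k,k+1]\subset[0,T]$ on which the cost of $\hat y$ is at most $\gamma$. If $k=0$, the cost on $[0,1]$ is at most $\epsilon^2$.

Suppose $k\ge1$, and let $S\ge k\gamma$ be the cost of $\hat y$ on $[0,k]$. By Lemma~\ref{lem:window}(ii), the vector $e=\hat y(k)-x(k)$ has norm at most $\epsilon$. Apply Lemma~\ref{lem:steer} with this $e$ and $\eta=\hat\theta$, and call the resulting spline $\tilde u$. Since $\mathsf P=I_d$, the function $x+E$ is a fitted curve for $(\hat m,\tilde u,\hat\theta)$ on $[0,k]$, and it ends at $\hat y(k)$.

Let $u^\circ\in\Ucal_n$ have the $i$th coefficient of $\hat u$ if $ih>k-2h$, and that of $\tilde u$ otherwise. Then $u^\circ=\hat u$ on $[k,T]$ and $u^\circ=\tilde u$ on $[0,k-4h]$. Let $y^\circ$ be the fitted curve for $(\hat m,u^\circ,\hat\theta)$ with $y^\circ(k)=\hat y(k)$. On $[k,T]$ it has the same cost as $\hat y$. On $[0,k]$ it equals $x+E+O(h)$. By optimality, $S$ is at most the cost of $y^\circ$ on $[0,k]$, and so
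\[
S\le C\int_0^k(\alpha+2^{t-k}\epsilon)^2\dif t+Ch\le C_2(k\alpha^2+\epsilon^2+h),
\]
with $C_2$ independent of $\epsilon$ and $k$. For large $n$ we have $C_2\alpha^2\le\gamma/2$, whence $C_2k\alpha^2\le S/2$ and $S\le2C_2(\epsilon^2+h)$.

In both cases the cost of $\hat y$ on $[0,1]$ is at most $C(\epsilon^2+h)$ for large $n$. Since $\epsilon$ is arbitrary, this cost tends to zero. Lemma~\ref{lem:window}(ii) gives $\hat\xi_n=\hat y(0)\to\xi$.
\end{proof}

\begin{lmm}\label{lem:counter}
The assertion of Theorem~\ref{th:dichotomy}(ii) holds.
\end{lmm}

\begin{proof}
Take a unit vector $c\in\Ccal(\theta)$ and write $\nu(m)=c^\top F(m,u;\theta)=\lambda_0+\lambda^\top\mu(m)$. By \eqref{eq:nonconst}, $\lambda\ne0$. Define the $C^1$ function
\[
\hat m_n=m+n^{-1}\psi\,\nabla\nu(m)\,1_{[0,n^2]} .
\]
Then $\|\hat m_n-m\|_\infty\le C/n$. By Taylor's formula and \eqref{eq:gram},
\[
A_n:=\int_0^{n^2}\{\nu(\hat m_n)-\nu(m)\}\dif t\ge\kappa\|\lambda\|^2n-C .
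\]

Fix a large $n$, and let $T\to\infty$ with $h=T^{-2}$. Consider the fitted curve $y$ for $(\hat m_n,Qu^*,\theta)$ with $y(n^2)=x(n^2)$. On $[n^2,T]$ we have $(\hat m_n,Qu^*)-y=O(Th)=O(1/T)$. Hence $\min M_n\le R_n$ for some $R_n\ge1$ that does not depend on $T$. Some window in $[n^2,T]$ therefore has cost at most $R_n/\lfloor T-n^2\rfloor$, and $\hat m_n=m$ on it. By Lemma~\ref{lem:window}(ii) we can choose $T=T_n\ge n^2+R_n$ so large that every minimiser satisfies $(n^2+R_n)\|\hat\theta-\theta\|\le1$.

The total cost is at most $R_n$, so there is a $t\in[n^2,n^2+R_n]$ with $\|(\hat m_n(t),\hat u(t))-\hat y(t)\|\le1$. In particular $\|\hat y(t)\|\le C$. On the other hand,
\[
c^\top\hat y(t)=c^\top\hat\xi_n+\int_0^t\nu(\hat m_n)\dif s+O(t\|\hat\theta-\theta\|)
=c^\top\hat\xi_n+A_n+c^\top(x(t)-\xi)+O(1).
\]
Thus $c^\top\hat\xi_n=-A_n+O(1)\to-\infty$.
\end{proof}

We turn to Theorem~\ref{th:threshold}, whose assumptions are in force up to the end of Lemma~\ref{lem:upper}. By \eqref{eq:closed} and \eqref{eq:nonconst}, $q\ge1$. For $j=1,\dots,q$, let $\phi_j(t)=\sin(2\pi qt/T)$ on $[(j-1)T/q,\,jT/q]$ and $\phi_j(t)=0$ elsewhere. For $f:[0,T]\to\R^r$ define the $q\times q$ matrix
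\[
H(f)=\Big(\int_0^T\phi_j(t)\mu_k(f(t))\dif t\Big)_{j,k}.
\]
It records the slow fluctuations of all possible closed equations at once, and it involves neither $u$ nor $\eta$.

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(i) Since $\Ccal(\eta)\neq\{0\}$,
\[
\Lambda(\eta)\ge\min_{\|c\|=1}\max_{z\in\Omega}\|\nabla_z\,c^\top F(z;\eta)\| .
\]
The right-hand side is continuous in $\eta$, and it is positive at $\theta$ by \eqref{eq:nonconst} and c). So $\Lambda\ge\Lambda_0>0$ on a neighbourhood of $\theta$.

Pass to a subsequence with $T_n\ge\tau\sqrt n$, where $\tau>0$. Lemma~\ref{lem:test} below shows that $\Lambda(\hat\theta_n)\smin(H(\hat m_n))\le C$ with probability tending to one. By Lemma~\ref{lem:smin}(ii), for every $R$ the event $\smin(H(\hat m_n))\ge\tau R$ has probability bounded away from zero for large $n$. For $R>C/(\tau\Lambda_0)$ these two events force $\Lambda(\hat\theta_n)<\Lambda_0$, so $\hat\theta_n$ is inconsistent. If $T_n/\sqrt n\to\infty$, Lemmas~\ref{lem:test} and~\ref{lem:smin}(i) give $\Lambda(\hat\theta_n)=O_P(\sqrt n/T_n)$.

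(ii) Lemma~\ref{lem:upper} provides a regular smoother with $\Delta_n\toP0$. Apply Lemma~\ref{lem:theta} along almost surely convergent subsequences.
\end{proof}

\begin{lmm}\label{lem:test}
If $\|\hat m-m\|_\infty\le1$, then every minimiser satisfies $\Lambda(\hat\theta)\,\smin(H(\hat m))\le C$.
\end{lmm}

\begin{proof}
Let $\hat x=(\hat m,\hat u)$. Comparison with $(\eta,\zeta)=(0,0)$ gives $\|\hat x-\hat y\|_2\le\|\hat x\|_2$, so $\|\hat y\|_2\le C\sqrt T$. Let $c\in\Ccal(\hat\theta)$ with $\|c\|\le1$, and take $(\lambda_0,\lambda)$ from \eqref{eq:closed}. The function $\phi_j$ is Lipschitz, has integral zero and vanishes at $0$ and $T$. Therefore
\[
(H(\hat m)\lambda)_j=\int_0^T\phi_j\,c^\top\hat y'\dif t=-\int_0^T\phi_j'\,c^\top\hat y\dif t .
\]
Since $\|\phi_j'\|_2^2=2\pi^2q/T$, the Cauchy--Schwarz inequality gives $\|H(\hat m)\lambda\|\le C$. Hence $\|\lambda\|\smin(H(\hat m))\le C$. It remains to note that $\|\nabla_z\,c^\top F(z;\hat\theta)\|\le C\|\lambda\|$ on $\Omega$.
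\end{proof}

\begin{lmm}\label{lem:smin}
Let $T_n\to\infty$, let $\hat m_n$ be regular, and put $s_n=(\sqrt n/T_n)\smin(H(\hat m_n))$. Then
\begin{itemize}
\item[(i)] $\limsup_nP(s_n\le t)\le Ct$ for every $t>0$;
\item[(ii)] $\liminf_nP(s_n\ge R)>0$ for every $R>0$.
\end{itemize}
\end{lmm}

\begin{proof}
The functions $f_{jl}=\phi_j\nabla\mu_l(m)$, $1\le j,l\le q$, have bounded sup norms and Lipschitz constants. Let $\Phi$ be the $nr\times q^2$ matrix with columns $(n^{-1/2}f_{jl}(t_i))_i$. Its norm is bounded, so we can fix $a>0$ with $a^2\|\Phi\|^2\le\sigma^2/2$ for all $n$. Let $Z$ be a $q\times q$ matrix of independent standard normal variables. Let $Y^\circ$ be Gaussian and independent of $Z$, with the same mean as $Y$ and covariance $\sigma^2I-a^2\Phi\Phi^\top$. We may then realise the data as
\[
Y=Y^\circ+an^{-1/2}\sum_{j,l}Z_{jl}f_{jl}.
\]

The covariance of $Y^\circ$ has its eigenvalues in $[\sigma^2/2,\sigma^2]$, and at most $q^2$ of them differ from $\sigma^2$. So the density of $Y^\circ$ is at most $2^{q^2/2}$ times that of $Y$, and R1 and R2 remain true with $Y^\circ$ in place of $Y$. Put $m^\circ=S_n(Y^\circ)$. Apply R2 conditionally on $Z$ and use dominated convergence. Uniformly in $t$, we obtain
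\[
m^\circ=m+o_P(1),\qquad\sqrt n(\hat m-m^\circ)=a\sum_{j,l}Z_{jl}f_{jl}+o_P(1).
\]
The mean value theorem and the identity $\phi_j\phi_{j'}=0$ for $j\ne j'$ now give
\[
\frac{\sqrt n}{T}H(\hat m)=\frac{\sqrt n}{T}H(m^\circ)+G_n+o_P(1),
\]
where the $j$th row of $G_n$ is $a(Z_{j1},\dots,Z_{jq})\Gamma_j$, with
\[
\Gamma_j=\frac1T\int_0^T\phi_j^2D(m)^\top D(m)\dif t .
\]
We have $\phi_j^2\ge1/2$ on an interval of length $T/(4q)$. For large $n$ this interval contains at least $T/(8q)$ windows, so $\kappa(16q)^{-1}I_q\preceq\Gamma_j\preceq CI_q$ by \eqref{eq:gram}. Thus $G_n$ is a centred Gaussian matrix, independent of $m^\circ$, whose covariance is bounded above and below uniformly in $n$. Apply Lemma~\ref{lem:gauss} conditionally on $m^\circ$, with $2t$ and $R+1$ in place of $t$ and $R$. Since $\smin$ is $1$-Lipschitz, both claims follow.
\end{proof}

\begin{lmm}\label{lem:upper}
If $T_n=o(\sqrt n)$, there is a regular smoother with $\Delta_n\toP0$. It does not use $(\theta,\xi)$.
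\end{lmm}

\begin{proof}
Let $\bar m=m+\beta+\omega$ be the linear smoother of Lemma~\ref{lem:linear} with $b=n^{-1/7}$. Here $\beta$ is the bias, and $\omega(t)\sim N(0,V(t)I_r)$ with $V$ known. Put $\delta=\|\beta\|_\infty+\|\omega\|_\infty+\|V\|_\infty^{1/2}$. By that lemma,
\begin{equation}\label{eq:orders}
T\|\beta\|_\infty\le C(Tn^{-4/7}+T^2/n)\to0,\qquad\delta=O_P(n^{-5/28}\sqrt{\log n}),\qquad T\delta^3\toP0 .
\end{equation}

Let $L$ be the vector of Laplacians $L_k=\operatorname{tr}\nabla^2\mu_k$. For $f:[0,T]\to\R^r$ and $t\in I_j=[j,j+1)$, $0\le j<\lfloor T\rfloor$, define
\[
K(f)(t)=\frac12D(f(t))\Big\{\int_{I_j}D(f)^\top D(f)\dif s\Big\}^{-1}\int_{I_j}V\,L(f)\dif s .
\]
Set $K(f)(t)=0$ if the matrix is singular or $t\ge\lfloor T\rfloor$. Our smoother is
\[
\hat m=\bar m-K(\bar m).
\]
The maps $D$ and $L$ are $C^1$. So by \eqref{eq:gram}, for $f_1,f_2$ in a sup-norm ball of fixed small radius around $m$,
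\[
\|K(f_1)\|_\infty\le C\|V\|_\infty,\qquad\|K(f_1)-K(f_2)\|_\infty\le C\|V\|_\infty\|f_1-f_2\|_\infty .
\]
Since $\|V\|_\infty\to0$ and $\bar m$ is regular, $\hat m$ is regular.

With probability tending to one, the same bounds give $\hat m-m=\omega+\beta-K(m)+O(\delta^3)$ and $K(m)=O(\delta^2)$. Taylor's formula then yields
\begin{align*}
\mu_k(\hat m)-\mu_k(m)&=X_k+\big\{\tfrac12VL_k(m)-\nabla\mu_k(m)^\top K(m)\big\}+O(\|\beta\|_\infty+\delta^3),\\
X_k&=\nabla\mu_k(m)^\top\omega+\tfrac12\big(\omega^\top\nabla^2\mu_k(m)\omega-VL_k(m)\big).
\end{align*}
We integrate over $[0,t]$ and bound each term uniformly in $t\le T$. The remainder contributes $o_P(1)$ by \eqref{eq:orders}. The term in braces is $O(\|V\|_\infty)$ and, by the definition of $K$, has integral zero over each $I_j$. It therefore contributes $O(\|V\|_\infty)$.

The integrals of $X_k$ over the bins of Lemma~\ref{lem:linear} are independent and centred. By \eqref{eq:var} and the formula for Gaussian fourth moments, each has variance at most $C(bT/n+b^2\|V\|_\infty^2)\le CbT/n$. There are at most $T/b$ bins, so the variances sum to $O(T^2/n)=o(1)$. By Kolmogorov's maximal inequality, the largest partial sum is $o_P(1)$. An incomplete bin contributes $O(\delta)$. Altogether,
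\[
\sup_{t\le T}\Big\|\int_0^t\{\mu(\hat m)-\mu(m)\}\dif s\Big\|\toP0 .
\]
The rows of $I_d-\mathsf P$ belong to $\Ccal(\theta)$, so \eqref{eq:closed} gives $\Delta_n\toP0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LV}]
The solution is periodic. Its orbit is a level curve of the strictly convex function $\theta_2x_1-\theta_3\log x_1+\theta_2x_2-\theta_1\log x_2$ on the open quadrant. Let $\ell$ be the period, so that every arc covers the orbit. Each $x_1$ in some open interval corresponds to two points of the orbit. It follows that $1,x_1,x_2,x_1x_2$ are linearly independent on the orbit. With $v=\log x_2$, the system in case (iii) is
\[
x_1'=\theta_1x_1-\theta_2x_1\mathrm e^v,\qquad v'=\theta_2x_1-\theta_3 .
\]

We check Assumption~\ref{ass} in all three cases. Conditions a) and b) are immediate. The first partial derivatives of the entries of $g$ lie in the span of $1,x_1,x_2,x_1x_2$, which gives c).

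For d), let $\varrho=x_1'/x_1=\theta_1-\theta_2x_2$. A solution with parameter $\eta$, the same prey $x_1$ and predator $w$ satisfies $\varrho=\eta_1-\eta_2w$. Differentiating both expressions for $\varrho$ gives
\[
(\varrho-\eta_1)(\eta_2x_1-\eta_3)=\varrho'=(\varrho-\theta_1)(\theta_2x_1-\theta_3).
\]
The functions $1,x_1,\varrho,x_1\varrho$ are linearly independent on the orbit. Hence $\eta=\theta$ and $w=x_2$.

For e), the second component of $F(\cdot;\eta)$ is a positive multiple of $\eta_2x_1-\eta_3$. If the convex hull contains $0$ for all $t$, then $\eta_2x_1(t)=\eta_3$ for all $t$, so $\eta_2=\eta_3=0$. The first component then gives $\eta_1=0$.

In case (i), $\Ccal(\eta)=\R^2$ and $\Lambda$ is a norm on $\R^3$. In case (iii), $(0,1)^\top\in\Ccal(\eta)$ and $\Lambda(\eta)\ge|\eta_2|$. Both claims follow from Theorem~\ref{th:threshold}(i). In case (ii), $c\in\Ccal(\theta)$ means that $(c_2-c_1)\theta_2x_1-c_2\theta_3$ vanishes identically, so $c=0$. Theorem~\ref{th:dichotomy}(i) applies.
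\end{proof}

\section{Appendix A}\label{sec:app}

\begin{lmm}\label{lem:gram}
Under Assumption~\ref{ass}, the inequalities \eqref{eq:gram} hold for some $\kappa>0$.
\end{lmm}

\begin{proof}
Consider $\int_0^1\psi\|c^\top\partial_uF(z;\theta)\|^2\dif t$ as a function of an arc $z$ and a unit vector $c\perp\Ccal(\theta)$. It is continuous on a compact set. If it vanished, c) would give $c^\top\partial_uF(\cdot;\theta)\equiv0$, that is, $c\in\Ccal(\theta)$. So it is bounded away from zero. Likewise, if $\int_0^1\psi\|D(z_m)\lambda\|^2\dif t$ vanished for a unit vector $\lambda$, then c) would make $\lambda^\top\mu$ constant, contrary to the choice of the basis. So this integral is also bounded away from zero. It remains to note that each $x(k+\cdot)$ is an arc and that $J=\mathsf PJ$.
\end{proof}

Part (i) of the next lemma is a crude form of a bound in \cite{SST}.

\begin{lmm}\label{lem:gauss}
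Let $G$ be a centred Gaussian $q\times q$ matrix whose covariance, as a vector in $\R^{q^2}$, lies between $c_0I$ and $C_0I$, where $c_0>0$. For every non-random $q\times q$ matrix $A$ and all $t,R>0$,
\[
\text{(i)}\quad P(\smin(A+G)\le t)\le Ct,\qquad\qquad\text{(ii)}\quad P(\smin(A+G)\ge R)\ge\pi_R>0 .
\]
The constant $C$ depends only on $(q,c_0)$, and $\pi_R$ only on $(q,c_0,C_0,R)$.
\end{lmm}

\begin{proof}
(i) Write $G=\sqrt{c_0}Z+G'$, with $Z$ standard Gaussian and independent of $G'$, and condition on $G'$. Suppose that $\|(A+G)v\|\le t$ for a unit vector $v$. Some coordinate satisfies $|v_k|\ge q^{-1/2}$, so the $k$th column of $A+G$ is within $\sqrt q\,t$ of the span of the others. This span lies in a hyperplane that does not depend on the $k$th column of $Z$. For each $k$ the probability is therefore at most $t\sqrt{q/c_0}$. Sum over $k$.

(ii) Take a polar decomposition $A=US$, with $U$ orthogonal and $S\succeq0$. Then $\smin(A+(R+1)U)\ge R+1$. So $\smin(A+G)\ge R$ whenever $\|G-(R+1)U\|\le1$. On this ball the density of $G$ is bounded below, uniformly in $U$.
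\end{proof}

Finally we describe a regular linear smoother. Let $T/n\le b\le T$ and $t_0=0$. Group the cells $(t_{i-1},t_i]$ into consecutive \emph{bins} with lengths between $b$ and $4b$, assigning the point $0$ to the first cell. Let $\Pi$ be the $L^2$ projection onto the functions that are cubic polynomials on each bin. Write $\tilde Y$ for the step function equal to $Y_i$ on the $i$th cell. Define $\tilde\varepsilon$ in the same way, and $\tilde f$ from the values $f(t_i)$. Set
\[
\bar m=\Pi\tilde Y=m+\beta+\omega,\qquad\beta=\Pi\tilde m-m,\qquad\omega=\Pi\tilde\varepsilon .
\]

\begin{lmm}\label{lem:linear}
Let Assumption~\ref{ass}~a) hold and let the errors be independent $N(0,\sigma^2I_r)$. Suppose that $b\to0$ and $T\log n/(nb)\to0$. Then $\bar m$ is regular. The restrictions of $\omega$ to different bins are independent, $\omega(t)\sim N(0,V(t)I_r)$ with $V$ determined by $\sigma$, the design and the bins, and
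\[
\|\beta\|_\infty\le C\Big(b^4+\frac Tn\Big),\qquad\|V\|_\infty\le\frac{CT}{nb},\qquad\|\omega\|_\infty=O_P\Big(\sqrt{\frac{T\log n}{nb}}\Big).
\]
A suitable $b$ exists whenever $T=o(n/\log n)$.
\end{lmm}

\begin{proof}
On each bin the four orthonormal Legendre polynomials are bounded by $Cb^{-1/2}$. Hence $\Pi$ is uniformly bounded in the sup norm. By a), $m$ has bounded derivatives up to order four. The bound on $\beta$ follows from $\|\tilde m-m\|_\infty\le CT/n$ and Taylor approximation on each bin.

For any $f\in L^2([0,T];\R^r)$, the Cauchy--Schwarz inequality on each cell gives
\begin{equation}\label{eq:var}
\operatorname{Var}\int_0^Tf^\top\tilde\varepsilon\dif t\le\frac{\sigma^2T}{n}\|f\|_2^2 .
\end{equation}
So the Legendre coefficients of $\omega$, of which there are at most $4rn$, are centred Gaussian with variance at most $\sigma^2T/n$. Their largest modulus is $O_P(\sqrt{T\log n/n})$. This gives the bounds on $V$ and $\omega$, and hence R1. Different bins, and different coordinates, use different errors, which gives the independence and the form of the covariance. Finally, $\Pi$ reproduces constants on each bin, so $\|\Pi\tilde f-f\|_\infty\le Cb\operatorname{Lip}(f)$. By linearity this gives R2.
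\end{proof}

\begin{thebibliography}{99}
\bibitem{CHL} D.~A. Carlson, A.~B. Haurie and A. Leizarowitz. \emph{Infinite Horizon Optimal Control}, 2nd ed. Springer, 1991.
\bibitem{CB} Q. Clairon and N.~J-B. Brunel. State and parameter estimation of partially observed linear ordinary differential equations with deterministic optimal control. arXiv:1410.7558, 2014.
\bibitem{D} I. Dattner. A model-based initial guess for estimating parameters in systems of ordinary differential equations. \emph{Biometrics}, 71:1176--1184, 2015.
\bibitem{DK} I. Dattner and C.~A.~J. Klaassen. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. \emph{Electronic Journal of Statistics}, 9:1939--1973, 2015.
\bibitem{HM} P. Hall and J.~S. Marron. Estimation of integrated squared density derivatives. \emph{Statistics and Probability Letters}, 6:109--115, 1987.
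\bibitem{HJB} D.~M. Himmelblau, C.~R. Jones and K.~B. Bischoff. Determination of rate constants for complex kinetics models. \emph{Industrial and Engineering Chemistry Fundamentals}, 6:539--543, 1967.
\bibitem{MB} D.~A. Messenger and D.~M. Bortz. Asymptotic consistency of the WSINDy algorithm in the limit of continuum data. arXiv:2211.16000, 2022.
\bibitem{SZ} S. Sagara and Z.-Y. Zhao. Numerical integration approach to on-line identification of continuous-time systems. \emph{Automatica}, 26:63--74, 1990.
\bibitem{SST} A. Sankar, D.~A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 28:446--476, 2006.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{VD} I. Vuja\v{c}i\'c and I. Dattner. Consistency of direct integral estimator for partially observed systems of ordinary differential equations linear in the parameters. arXiv:1602.05761, 2016. Journal version: \emph{Statistics and Probability Letters}, 132:40--45, 2018.
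\end{thebibliography}

\end{document}
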